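\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\newcommand{\real}{\mathbb{R}}
\newcommand{\dualp}[1]{\left\langle #1 \right\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ps}{p_{success}}

\begin{document}

\title{The Optimal Gain of Convex Relaxations over Guessing in Non-Convex Compressed Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Welper's block relaxation makes $r$ random guesses for each of $\theta$ blocks of a sparse vector and lets a convex program choose among them, which multiplies the chance of a correct guess by $r^\theta$. We ask how large such a gain can be for any convex program. For $m$ Gaussian measurements of very sparse vectors, the answer is $e^{m/2}$ to leading exponential order. Every convex regularizer that is chosen independently of the sensing matrix is, on typical instances, no better than a fixed list of this many candidates, and the block relaxation attains the bound. The reason is a Kraft inequality: up to a sharp lower order term, half the statistical dimensions of the descent cones are the word lengths of a prefix code.

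  With a fraction $\gamma<1$ of the measurements that $\ell_1$-minimization needs, the best convex relaxation therefore finds an $s$-sparse vector in $\real^N$ with probability $\binom{N}{s}^{-(1-\gamma)+o(1)}$. If we also average over the matrix, the optimal exponent drops to $1-\gamma+\gamma\ln\gamma$ and is attained by $\ell_1$-minimization without any guessing. For vectors with entries $0,\pm1$, selecting the guesses one after the other achieves this smaller exponent on typical instances, and thus outperforms every convex relaxation by an exponential factor.
\end{abstract}

\section{Introduction}

Compressed sensing recovers an $s$-sparse vector from measurements $y=Ax$, with $A\in\real^{m\times N}$, as the solution of
\begin{equation}
  \min_{x\in\real^N}\|x\|_p^p \qquad \text{s.t.} \qquad Ax=y
  \label{eq:cs}
\end{equation}
for some $0\le p\le1$. Suppose that $A$ is Gaussian and that $L:=\ln(N/s)$ is large. Then the convex choice $p=1$ needs about $2sL$ measurements \cite{DonohoTanner2009,ChandrasekaranEtAl2012,AmelunxenEtAl2014}. If we only have
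\[
  m=2\gamma sL, \qquad 0<\gamma<1,
\]
the sparse vector is still the solution of \eqref{eq:cs} for sufficiently small $p$, with high probability \cite{ChartrandStaneva2008}, but now the problem is non-convex.

Motivated by wide neural networks, Welper \cite{Welper2020} approaches non-convex problems of this type by a mixture of guessing and convex optimization. He cuts the unknown into $\theta$ blocks, draws $r$ guesses for each block and determines by a weighted $\ell_1$-minimization which guesses to combine. Under weak conditions on $A$, he proves that this program finds the right combination if there is one. The overall chance of success remains small, but it is $r^\theta$ times the chance of a single guess. We call this factor the \emph{gain} of the method.

This way of rating a convex program suggests a question: \emph{How many guesses can one convex program be worth?} There is much room for improving the construction. The blocks could overlap or be nested, the guesses could be correlated or come from prior knowledge as in \cite{Welper2021}, and the weights could be optimized. In the end, one could minimize an arbitrary random convex function, of any description length, subject to $Ax=y$.

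We show that for Gaussian matrices none of this changes the exponent. To every convex function belongs a list of at most $e^{m/2+o(sL)}$ supports, which is fixed before $A$ is drawn. With overwhelming probability, the function recovers no support outside of the list, unless the corresponding columns of $A$ have an atypically large norm. This remains true if the function is tailored to the non-zero values of the solution and if we only ask for approximate recovery. Hence, the gain on a typical instance is at most $e^{m/2+o(sL)}$. A simple case of the block relaxation attains this bound, so that Welper's method has the optimal exponent among all convex relaxations.

Two further results complete the picture. First, on average over $A$, the optimal gain is the larger number $(e/\gamma)^{m/2}$, to the same accuracy. It is attained by plain $\ell_1$-minimization and comes from rare matrices, so that it cannot be exploited by restarting the method on a given problem. Second, for non-zero entries $\pm1$, the gain $(e/\gamma)^{m/2}$ is available on typical instances as well, if we replace the convex selection of the guesses by a sequential one.

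The closest earlier work compares regularizers by other criteria. Celentano and Montanari \cite{CelentanoMontanari2022} bound the typical error of permutation invariant convex penalties when $m$ and $N$ are proportional. Traonmilin, Gribonval and Vaiter \cite{TraonmilinEtAl2021} prove the optimality of the $\ell_1$-norm for criteria derived from the restricted isometry property, and D\'iaz et al.\ \cite{DiazEtAl2018} optimize the expected statistical dimension over weighted $\ell_1$-norms. Exponentially small recovery probabilities are well understood for the $\ell_1$-norm itself \cite{DonohoTanner2009,Stojnic2016}. These results do not limit the gain. A regularizer built from guesses has no symmetry and is allowed to fail on almost all supports, and we have to count the exponentially small fraction on which it succeeds. We are not aware of an earlier sharp bound for this number.

We obtain the count from an analogue of Kraft's inequality for prefix codes. It also shows that, for every distribution of the support, the expected statistical dimension of any convex regularizer is at least twice the Shannon entropy, up to a lower order term. The proof borrows three ideas from discrete mathematics: counting records as in the smoothed analysis of Pareto optima \cite{BeierEtAl2007,MoitraODonnell2012}, shifting the weights of a set as in a proof of the isolation lemma \cite{TaShma2015}, and removing competitors by random sampling as in \cite{ClarksonShor1989}.

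Section \ref{sec:methods} introduces the methods and compares them informally. Section \ref{sec:cs} states and proves the results, and the appendix collects the Gaussian estimates that we need.

\section{Relaxation Methods}
\label{sec:methods}

We recall the block relaxation in Section \ref{sec:block} and embed it into a general class in Section \ref{sec:convex}. Section \ref{sec:sequential} describes a method outside of this class and Section \ref{sec:comparison} explains which gains to expect.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm and $A_j$ is the $j$-th column of $A$. For an index set $S$, we write $\bar S$ for its complement, $\one_S$ for its indicator vector, and $u_S$ and $A_S$ for the corresponding entries of a vector $u$ and columns of $A$.

\subsection{Block Relaxation}
\label{sec:block}

Let $N=n\theta$. For each block $l=1,\dots,\theta$, we store $r$ random guesses as the columns of a matrix $X^l\in\real^{n\times r}$. With the block diagonal matrix $X=\operatorname{diag}(X^1,\dots,X^\theta)$, the method of \cite{Welper2020} computes \emph{selectors} $z$ from
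\begin{equation}
  \min_{z\in\real^{r\theta}}\sum_{k=1}^{r\theta}\|X_k\|_p^p\,|z_k| \qquad \text{s.t.} \qquad AXz=y
  \label{eq:block}
\end{equation}
and returns $Xz$.

\begin{example}
  \label{example:unit}
  Assume that $s$ divides $N$. We split the coordinates at random into $\theta=s$ blocks of equal size and in each block guess $r\le N/s$ distinct standard basis vectors at random. Then \eqref{eq:block} is $\ell_1$-minimization on a uniformly random set of $rs$ columns of $A$. This is a convex relative of Prange's information set decoding \cite{Prange1962}.
\end{example}

\subsection{General Convex Relaxation}
\label{sec:convex}

By a \emph{regularizer}, we mean any convex and lower semicontinuous function $F:\real^N\to\real\cup\{\infty\}$. A \emph{convex relaxation} draws a random regularizer $F$, independently of $A$ and of the unknown support, and solves
\begin{equation}
  \min_{x\in\real^N}F(x) \qquad \text{s.t.} \qquad Ax=y.
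  \label{eq:convex}
\end{equation}
We assume that success is a measurable event, and nothing else about the distribution of $F$. The block relaxation \eqref{eq:block} is the special case
\[
  F(x)=\min\Big\{\sum_k\|X_k\|_p^p\,|z_k| \,:\, Xz=x\Big\},
\]
with $\min\emptyset=\infty$. The same formula covers arbitrary random dictionaries $X$, other non-negative weights and linear constraints on the selectors.

\subsection{Sequential Selection}
\label{sec:sequential}

Instead of choosing from all groups of guesses at once, we can treat them in turn. Starting with $y_1=y$, we perform the following steps for $l=1,\dots,s$.
\begin{enumerate}
  \item Draw a number $r_l$ uniformly from the powers of two in $[1,N/s]$.
  \item Guess $r_l$ indices from $\{1,\dots,N\}$, independently and uniformly, and select one that maximizes $|\dualp{A_j,y_l}|$ among them.
  \item Let $y_{l+1}$ be the projection of $y$ onto the orthogonal complement of all columns selected so far.
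\end{enumerate}
The output is a least squares solution of $Ax=y$ on the selected columns. One run uses at most $N$ guesses.

This is orthogonal matching pursuit, see e.g.\ \cite{FletcherRangan2012}, with a random subset of candidates in each step. Such subsampling is known from stochastic greedy algorithms \cite{MirzasoleimanEtAl2015,HashemiEtAl2022}, and the benefit of removing decoded blocks is known from sparse superposition codes \cite{JosephBarron2014}. Our interest is in the exponent of the success probability for $\gamma<1$.

\subsection{Comparison of Gains}
\label{sec:comparison}

The estimates in this subsection are informal and are not used in the proofs. In Example \ref{example:unit}, the guessed columns contain the correct support with probability roughly $r^s/\binom Ns$. The $\ell_1$-minimization on $rs$ columns then succeeds if $2s\ln r<m$. The best choice is therefore $r\approx e^{m/(2s)}$, with gain
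\begin{equation}
  r^\theta\approx e^{m/2}.
  \label{eq:gain-block}
\end{equation}

Next, consider sequential selection for a vector with non-zero entries $\pm1$, of which $k$ remain to be found. A correct column has an inner product of about $\sqrt{m/k}$ with the normalized residual, whereas the best of $r$ wrong columns has about $\sqrt{2\ln r}$. This step can thus handle $e^{m/(2k)}$ guesses. The first step is as good as one block in \eqref{eq:gain-block} and the later ones are better, which leads to the gain
\begin{equation}
  \prod_{k=1}^s\min\left\{e^{m/(2k)},\frac Ns\right\}\approx\left(\frac e\gamma\right)^{m/2}.
  \label{eq:gain-sequential}
\end{equation}
One might hope to imitate this hierarchy in a single convex program, for example with blocks of different sizes and widely separated weights. Our main result excludes this.

\section{Application to Gaussian Compressed Sensing}
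\label{sec:cs}

Section \ref{sec:model} contains the main results and Section \ref{sec:probability} the resulting success probabilities. They are proven in Sections \ref{sec:proof-main} and \ref{sec:proof-probability}, respectively.

\subsection{Model Problem}
\label{sec:model}

Let $s\ge1$ and $L=\ln(N/s)\ge2$. The family $\Sigma$ of all $s$-element subsets of $\{1,\dots,N\}$ satisfies
\begin{equation}
  e^{sL}\le|\Sigma|\le e^{sL+s}\le e^{3sL/2}.
  \label{eq:sigma}
\end{equation}
We fix a number $0<\alpha\le1$ and amplitudes $a\in\real^N$ with $\alpha\le|a_j|\le1$. For $S\in\Sigma$, the sparse vector $x(S)$ has the entries $a_j$ for $j\in S$ and is zero otherwise. Regularizers may depend on $a$, so that the support is the only unknown. This makes our upper bounds stronger. By conditioning on $a$, they also apply to i.i.d.\ non-zero entries, for example from the set $\{\pm\frac12,\pm1\}$ considered in \cite{Welper2020}. The letter $C$ denotes constants that depend only on $\alpha$ and may change from line to line.

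For $0\le\epsilon\le1$, we say that $F$ \emph{$\epsilon$-recovers} $S$ if problem \eqref{eq:convex} with $y=Ax(S)$ has a minimizer and all its minimizers lie in the ball
\[
  B_S:=\left\{x\in\real^N:\ \|x-x(S)\|\le\epsilon\sqrt s\right\}.
\]
Exact recovery is the case $\epsilon=0$.

\begin{theorem}
  \label{th:list}
  Assume the following.
  \begin{enumerate}
    \item The matrix $A\in\real^{m\times N}$ has i.i.d.\ standard normal entries and $1\le m\le2sL$.
    \item The regularizer $F$ and the numbers $t\ge0$ and $0\le\epsilon\le1$ are deterministic.
  \end{enumerate}
  Then there is a deterministic list $\cL\subset\Sigma$ of size
  \begin{equation}
    |\cL|\le\exp\left(\frac{t^2}2+Cs\ln L+C\sqrt\epsilon\,sL\right)
    \label{eq:list-size}
  \end{equation}
  such that, with probability at least $1-2/|\Sigma|$, every $S\in\Sigma$ that is $\epsilon$-recovered by $F$ and satisfies $\|A_S\|\le t$ belongs to $\cL$.
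\end{theorem}

For $s\ll m$, a typical support has $\|A_S\|^2\approx m$, so that the list has about $e^{m/2}$ entries. The exceptional probability is only twice that of a blind guess of the support. This accuracy is needed because the success probabilities of interest are exponentially small themselves.

The geometry behind the theorem is best expressed in terms of the statistical dimension
\[
  \delta(F,x):=\E\dist\big(g,D(F,x)^\circ\big)^2.
\]
Here $g$ is a standard normal vector, $D(F,x)$ is the cone generated by the differences $x'-x$ with $F(x')\le F(x)$, and $\circ$ denotes the polar cone. This number locates the phase transition in $m$ for the exact recovery of $x$ by $F$, see \cite{AmelunxenEtAl2014}.

\begin{theorem}[Kraft inequality]
  \label{th:kraft}
  Every regularizer $F$ satisfies
  \begin{equation}
    \sum_{S\in\Sigma}\exp\left(-\frac12\delta\big(F,x(S)\big)\right)\le L\left(CL^{3/2}\right)^s.
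    \label{eq:kraft}
  \end{equation}
  For $F=\|\cdot\|_1$, the sum is at least $(e^{-3/2}L^{3/2})^s$, so that the exponent $3/2$ is optimal.
\end{theorem}

Like a code, a regularizer can make some supports cheap only by making others expensive. If $\mu$ is any distribution on $\Sigma$ with entropy $H(\mu)=-\sum_S\mu(S)\ln\mu(S)$, then \eqref{eq:kraft} and Jensen's inequality yield
\begin{equation}
  \sum_{S\in\Sigma}\mu(S)\,\delta\big(F,x(S)\big)\ge2H(\mu)-(3s+2)\ln L-Cs.
  \label{eq:entropy}
\end{equation}
This holds for every model of structured sparsity and every regularizer designed for it. For uniform $\mu$, the $\ell_1$-norm attains \eqref{eq:entropy} up to $Cs+2\ln L$, by Lemma \ref{lemma:l1}.

\begin{remark}
  The three main features of the model are needed.
  \begin{enumerate}
    \item \emph{The regularizer does not depend on $A$.} Otherwise, take all $x(S)$ as guesses, restrict the selectors to the probability simplex and minimize $\sum_Sz_S\|Ax(S)\|^2$. The points $Ax(S)$ are almost surely distinct, so that by strict convexity this recovers all supports, even for $m=1$.
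    \item \emph{The matrix is not designed.} For positive $a$, there are matrices with $2s+1$ rows for which the constraint $x\ge0$ alone recovers all supports \cite{DonohoTanner2005}.
    \item \emph{The vectors are sparse.} The constraint $x\in[-1,1]^N$ recovers most of the $2^N$ sign vectors from slightly more than $N/2$ measurements \cite{DonohoTanner2010}, which is a gain of almost $4^m$.
  \end{enumerate}
\end{remark}

\subsection{Recovery Probability}
\label{sec:probability}

An \emph{instance} consists of a standard Gaussian matrix $A$ and an independent, uniformly distributed $S\in\Sigma$. For a randomized method, let $\ps(A,S)$ be the probability of success on this instance, taken only over the randomness of the method. Its \emph{gain} is
\[
  G(A,S):=|\Sigma|\,\ps(A,S).
\]
Solving a given instance by independent restarts takes $1/\ps(A,S)$ runs on average. Hence, the cost is governed by the typical value of $G$, which can be much smaller than its mean. Theorem \ref{th:list} bounds both.

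\begin{corollary}
  \label{cor:gain}
  Let $1\le m\le2sL$ and $0\le\epsilon\le1$, and let success mean $\epsilon$-recovery. For every convex relaxation, with probability at least $1-2e^{-s/2}$ over the instance,
  \begin{equation}
    G(A,S)\le e^{m/2}\exp\left(Cs\sqrt L+C\sqrt\epsilon\,sL\right).
    \label{eq:typical}
  \end{equation}
  Moreover,
  \begin{equation}
    \E\,G(A,S)\le\left(\frac{2esL}m\right)^{m/2}\exp\left(Cs\ln L+C\sqrt\epsilon\,sL\right).
    \label{eq:mean}
  \end{equation}
\end{corollary}

To see that these bounds are sharp, we keep $\alpha$ fixed and consider the limit
\begin{equation}
  s\to\infty,\qquad L\to\infty,\qquad\frac m{2sL}\to\gamma\in(0,1),
  \label{eq:limit}
\end{equation}
with no further relation between $s$ and $L$. We abbreviate
\[
  I(\gamma):=1-\gamma+\gamma\ln\gamma,\qquad\text{so that}\qquad0<I(\gamma)<1-\gamma.
\]

\begin{theorem}
  \label{th:exponents}
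  In the limit \eqref{eq:limit}, the following statements hold for exact recovery. The upper bounds also hold for $\epsilon$-recovery with $\epsilon\to0$.
  \begin{enumerate}
    \item Every convex relaxation satisfies, with probability tending to one,
    \[
      \ps(A,S)\le\binom Ns^{-(1-\gamma)+o(1)}.
    \]
    For the block relaxation of Example \ref{example:unit} with suitable $r$, equality holds with probability tending to one.
    \item Every convex relaxation satisfies
    \[
      \E\,\ps(A,S)\le\binom Ns^{-I(\gamma)+o(1)},
    \]
    with equality for $F=\|\cdot\|_1$.
    \item If $|a_j|=1$ for all $j$, sequential selection satisfies, with probability tending to one,
    \[
      \ps(A,S)\ge\binom Ns^{-I(\gamma)+o(1)}.
    \]
  \end{enumerate}
\end{theorem}

In the first two parts, the lower bounds follow from known facts on $\ell_1$-minimization. What is new is that no other convex program does better. For illustration, here are some values of the two exponents.
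\begin{center}
  \begin{tabular}{l|ccc}
    $\gamma$ & $0.5$ & $0.75$ & $0.9$ \\ \hline
    best convex relaxation, $1-\gamma$ & $0.500$ & $0.250$ & $0.100$ \\
    sequential selection, $I(\gamma)$ & $0.153$ & $0.034$ & $0.005$
  \end{tabular}
\end{center}
Close to the $\ell_1$ threshold, the first is linear in $1-\gamma$ and the second is quadratic. Since $m\ge2s$, the $s$-sparse solution is almost surely unique, so that a successful run can be recognized and both methods can be restarted.

The upper bounds concern the class \eqref{eq:convex} and are not statements about computational hardness. Indeed, for discrete amplitudes and data of very high precision, lattice reduction needs far fewer measurements \cite{GamarnikZadik2018}. They also do not cover the non-convex problem in which the guesses are optimized together with the selectors.

\begin{remark}
  Let $P$ be any polytope whose vertices are $0/1$ vectors with $s$ ones, and let $F$ be zero on $P$ and infinite outside. Almost surely, each vertex of $AP$ is the image of a vertex of $P$ that is recovered exactly. By \eqref{eq:mean}, the random projection $AP$ therefore has at most $(2esL/m)^{m/2}L^{Cs}$ vertices on average. Lower bounds for projections of $0/1$ polytopes are studied in \cite{GoyalRademacher2011}.
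\end{remark}

\subsection{Proof of Theorems \ref{th:list} and \ref{th:kraft}}
\label{sec:proof-main}

The only information that we retain from $F$ is an ordering of the supports. In Section \ref{sec:setup}, we attach a cone and a cost to each support of an ordered family. In Section \ref{sec:records}, we prove a Kraft inequality for these costs. Sections \ref{sec:proof-kraft} and \ref{sec:proof-list} show that the cost is small for supports with small statistical dimension and for supports that have a chance of being recovered, respectively.

\subsubsection{Notations and Setup}
\label{sec:setup}

Changing the signs of coordinates affects neither the law of $A$ nor the class of regularizers, so we may assume that $\alpha\le a_j\le1$. Let $g\in\real^N$ be standard normal.

We fix a total order $\prec$ on $\Sigma$ and real numbers $d\ge0$ and $0<\lambda\le1$. The \emph{competitors} of $S$ are the earlier supports that are not too close,
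\[
  \cP(S):=\{S'\in\Sigma:\ S'\prec S,\ |S\setminus S'|>d\}.
\]
Note that $|S\setminus S'|=|S'\setminus S|$. The linear functionals that weakly prefer $S$ to all its competitors form the closed convex cone
\[
  K_S:=\left\{u\in\real^N:\ \dualp{u,x(S')-x(S)}\le0\text{ for all }S'\in\cP(S)\right\}.
\]
We define the \emph{cost} $q_S$ of $S$ by
\begin{equation}
  Q_S(w):=\min_{u\in K_S}\left\{\|u_S\|^2+\lambda\|u_{\bar S}-w\|^2\right\},
  \qquad
  q_S:=\E\,Q_S(g_{\bar S}),
  \label{eq:cost}
\end{equation}
where $w\in\real^{\bar S}$. It is finite because $0\in K_S$.

\subsubsection{Counting Records}
\label{sec:records}

\begin{lemma}
  \label{lemma:records}
  For every order $\prec$, every $d\ge0$ and every $0<\lambda\le1$, we have
  \[
    \sum_{S\in\Sigma}e^{-q_S/2}\le Le^{dL}\left(\frac{CL^{3/2}}\lambda\right)^s.
  \]
\end{lemma}

The main point is the mild dependence on $\lambda$: we can discount all $N-s$ coordinates outside of the support and only pay a factor $\lambda^{-s}$.

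\begin{proof}
  Set $b:=L^{-1/2}$ and $\rho:=\lambda/(4L)\le1/8$. Let $W\subset\{1,\dots,N\}$ contain each index with probability $\rho$, independently of the other indices and of $g$. We call $S$ a \emph{record} if $S\subset W$ and
  \[
    \dualp{g,x(S)}\ge\dualp{g,x(S')}+b\qquad\text{for all }S'\in\cP(S)\text{ with }S'\subset W.
  \]
  We estimate the expected number of records from above and from below.

  \emph{Upper bound.} If the values $\dualp{g,x(S)}$ and $\dualp{g,x(S')}$ of two records differ by less than $b$, then the earlier one is not a competitor of the later one, and so $|S'\setminus S|\le d$. For given $S$, such a set $S'$ is determined by $S'\cap S$ and $S'\setminus S$, which leaves at most
  \[
    2^s\sum_{i\le d}\binom Ni\le2^s\left(\frac Ns\right)^d\left(1+\frac sN\right)^N\le(2e)^se^{dL}
  \]
  choices. This bounds the number of records with values in any half-open interval of length $b$. All values $\dualp{g,x(S)}$ are centered Gaussians with variance at most $s$. By \eqref{eq:sigma}, the expected difference between the largest and the smallest is at most $2\sqrt{2s\ln|\Sigma|}\le2s\sqrt{3L}$. On average, $1+2\sqrt3\,sL\le4sL$ intervals thus suffice to cover them, and
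  \begin{equation}
    \sum_{S\in\Sigma}P(S\text{ is a record})\le4sL\,(2e)^se^{dL}.
    \label{eq:records-upper}
  \end{equation}

  \emph{Lower bound.} We fix $S$, condition on $g_{\bar S}=w$ and let $u\in K_S$ be the minimizer in \eqref{eq:cost}. The set
  \[
    U:=\{j\in\bar S:\ w_j>u_j+b\}
  \]
  has at most $L\|u_{\bar S}-w\|^2$ elements. With $\beta:=2b/\alpha$, consider the event
  \begin{equation}
    S\subset W,\qquad U\cap W=\emptyset,\qquad g_j\ge|u_j|+\beta\ \text{ for all }j\in S.
    \label{eq:event}
  \end{equation}
  On this event, $S$ is a record. Indeed, let $S'\in\cP(S)$ with $S'\subset W$. For $j\in S\setminus S'$, we have $a_jg_j\ge a_ju_j+2b$. For $j\in S'\setminus S$, we have $j\notin U$ and hence $a_jg_j\le a_ju_j+b$. Both index sets have the same size $i\ge1$, so that $u\in K_S$ implies
  \[
    \dualp{g,x(S)-x(S')}\ge\dualp{u,x(S)-x(S')}+2bi-bi\ge b.
  \]

  Since $1-\rho\ge e^{-2\rho}$, the two conditions on $W$ in \eqref{eq:event} hold with probability
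  \[
    \rho^s(1-\rho)^{|U|}\ge\left(\frac\lambda{4L}\right)^s\exp\left(-\frac\lambda2\|u_{\bar S}-w\|^2\right).
  \]
  For the condition on $g_j$, we write $v:=b|u_j|$ and observe that
  \[
    \beta\le\frac2\alpha,\qquad
    1+\beta+|u_j|\le\sqrt L\,e^{\beta+v},\qquad
    v+\beta|u_j|=\left(1+\frac2\alpha\right)v\le\frac{u_j^2}{2L}+C.
  \]
  With the Gaussian tail bound \eqref{eq:tail}, it follows that
  \[
    P\big(g_j\ge|u_j|+\beta\big)
    \ge\frac{e^{-(|u_j|+\beta)^2/2}}{\sqrt{2\pi}\,(1+\beta+|u_j|)}
    \ge\frac1{C\sqrt L}\exp\left(-\Big(1+\frac1L\Big)\frac{u_j^2}2\right).
  \]
  Given $w$, the set $W$ and the variables $g_j$, $j\in S$, are independent. We multiply the estimates, average over $w$ and use Jensen's inequality to obtain
  \begin{equation}
    P(S\text{ is a record})\ge\left(\frac\lambda{CL^{3/2}}\right)^s\exp\left(-\Big(1+\frac1L\Big)\frac{q_S}2\right).
    \label{eq:records-lower}
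  \end{equation}

  \emph{Conclusion.} If $q_S\le3sL$, the last factor in \eqref{eq:records-lower} is at least $e^{-3s/2}e^{-q_S/2}$. Comparison with \eqref{eq:records-upper} gives the claimed bound for the sum over these $S$. By \eqref{eq:sigma}, the remaining terms add up to at most $|\Sigma|e^{-3sL/2}\le1$, which we absorb into the constant.
\end{proof}

\subsubsection{Statistical Dimensions}
\label{sec:proof-kraft}

\begin{proof}[Proof of Theorem \ref{th:kraft}]
  We order $\Sigma$ so that $F(x(S))$ is non-decreasing and take $d=0$ and $\lambda=1$. For $S'\prec S$, the difference $x(S')-x(S)$ lies in $D(F,x(S))$, so that $D(F,x(S))^\circ\subset K_S$. The squared distance to $K_S$ is convex. Hence, Jensen's inequality in the variables $g_S$ shows that
  \[
    \delta\big(F,x(S)\big)\ge\E\dist(g,K_S)^2\ge\E\dist\big((0,g_{\bar S}),K_S\big)^2=q_S,
  \]
  and \eqref{eq:kraft} follows from Lemma \ref{lemma:records}. The lower bound for the $\ell_1$-norm follows from Lemma \ref{lemma:l1} and $|\Sigma|\ge e^{sL}$.
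\end{proof}

\subsubsection{Construction of the List}
\label{sec:proof-list}

\begin{proof}[Proof of Theorem \ref{th:list}]
  For $t>2\sqrt{sL}$, we can take $\cL=\Sigma$ by \eqref{eq:sigma}, so let $t\le2\sqrt{sL}$. By lower semicontinuity, $F$ has a minimizer $\tilde x(S)$ on each ball $B_S$. We order $\Sigma$ so that $F(\tilde x(S))$ is non-decreasing and choose
  \[
    d:=\frac2\alpha\sqrt\epsilon\,s,\qquad
    \lambda:=\frac1L,\qquad
    \eta:=2\sqrt{\epsilon L},\qquad
    t':=t+\eta\sqrt s.
  \]
  The set
  \[
    M_S:=\{u_{\bar S}:\ u\in K_S,\ \|u_S\|\le t'\}
  \]
  is convex and contains zero. It is closed because $u_S$ ranges over a compact set. We define
  \[
    \cL:=\left\{S\in\Sigma:\ \E\dist(g_{\bar S},M_S)\le4\sqrt{sL}+1\right\}.
  \]
  None of these objects depends on $A$.

  \emph{Step 1: The list is short.} The distance to $M_S$ is $1$-Lipschitz, so its variance is at most one. For $S\in\cL$, we conclude that
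  \[
    \E\dist(g_{\bar S},M_S)^2\le(4\sqrt{sL}+1)^2+1\le25sL.
  \]
  By \eqref{eq:cost}, we have $Q_S(w)\le t'^2+\lambda\dist(w,M_S)^2$ and thus
  \[
    q_S\le t'^2+25s\le t^2+12\sqrt\epsilon\,sL+25s,\qquad S\in\cL.
  \]
  Lemma \ref{lemma:records} now yields
  \[
    |\cL|\le\exp\left(\frac{t^2}2+6\sqrt\epsilon\,sL+\frac{25}2s\right)Le^{dL}\left(CL^{5/2}\right)^s,
  \]
  which is \eqref{eq:list-size}.

  \emph{Step 2: Recovery provides a separating functional.} Let
  \[
    H_S:=\conv\{\tilde x(S'):\ S'\in\cP(S)\}.
  \]
  Every $x\in B_S$ satisfies $\dualp{\one_S,x(S)-x}\le\epsilon s$, whereas for $S'\in\cP(S)$
  \[
    \dualp{\one_S,x(S)-\tilde x(S')}\ge\alpha|S\setminus S'|-\epsilon s>\alpha d-\epsilon s\ge\epsilon s.
  \]
  Therefore, $H_S$ and $B_S$ are disjoint. Suppose that $S$ is $\epsilon$-recovered and let $\hat x\in B_S$ be a minimizer of \eqref{eq:convex}. By convexity and the choice of the order, all $x\in H_S$ satisfy
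  \[
    F(x)\le F(\tilde x(S))\le F(\hat x).
  \]
  If one of them had $Ax=Ax(S)$, it would be a minimizer outside of $B_S$. Hence, $Ax(S)$ is not contained in the compact convex set $AH_S$, and there is a unit vector $h\in\real^m$ with
  \begin{equation}
    \dualp{A^Th,\tilde x(S')-x(S)}\le0\qquad\text{for all }S'\in\cP(S).
    \label{eq:separation}
  \end{equation}
  If $S$ has no competitors, any unit vector will do.

  \emph{Step 3: Only supports in the list have such a functional.} Let $\tau:=2\sqrt{\ln|\Sigma|}$. Then $e^{-\tau^2/2}=|\Sigma|^{-2}$ and $\sqrt m+\tau\le(\sqrt2+\sqrt6)\sqrt{sL}\le4\sqrt{sL}$. The vectors $\tilde x(S')-x(S')$ are deterministic and have length at most $\epsilon\sqrt s$. By Gaussian concentration and a union bound, with probability at least $1-1/|\Sigma|$,
  \begin{equation}
    \big\|A\big(\tilde x(S')-x(S')\big)\big\|\le4\epsilon s\sqrt L\qquad\text{for all }S'\in\Sigma.
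    \label{eq:good-1}
  \end{equation}
  Likewise, by Lemma \ref{lemma:escape} and the definition of $\cL$, with probability at least $1-1/|\Sigma|$,
  \begin{equation}
    A_{\bar S}^Th\notin M_S\qquad\text{for all }S\notin\cL\text{ and all unit vectors }h.
    \label{eq:good-2}
  \end{equation}

  Assume that both events occur and that $S$ is $\epsilon$-recovered with $\|A_S\|\le t$. With $h$ from Step 2, we set $u:=A^Th+\eta\one_S$. For every $S'\in\cP(S)$, the estimates \eqref{eq:separation} and \eqref{eq:good-1} give
  \[
    \dualp{u,x(S')-x(S)}\le4\epsilon s\sqrt L-\eta\alpha d=0.
  \]
  Thus $u\in K_S$. In addition, $\|u_S\|\le\|A_S\|+\eta\sqrt s\le t'$, so that $A_{\bar S}^Th=u_{\bar S}\in M_S$. By \eqref{eq:good-2}, the support $S$ belongs to $\cL$.
\end{proof}

\begin{remark}
  The optimization problem enters only in Step 2. This step works unchanged for $\min_xF(x)+\Psi(Ax-y)$, where $\Psi\ge\Psi(0)=0$ may depend on $A$ and $y$. Theorem \ref{th:list} therefore also covers penalized least squares with data dependent tuning.
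\end{remark}

\subsection{Proof of Corollary \ref{cor:gain} and Theorem \ref{th:exponents}}
\label{sec:proof-probability}

\subsubsection{Upper Bounds}

\begin{proof}[Proof of Corollary \ref{cor:gain}]
  We abbreviate $\omega:=Cs\ln L+C\sqrt\epsilon\,sL$. Let $\mathcal E$ be an event that depends only on $\|A_S\|$ and implies $\|A_S\|\le t$. We condition on $F$ and apply Theorem \ref{th:list}. Since $S$ is uniform and independent of $\|A_S\|$, the probability that $\mathcal E$ occurs and $S$ is $\epsilon$-recovered is at most $(|\cL|P(\mathcal E)+2)/|\Sigma|$. Averaging over $F$, we obtain
  \begin{equation}
    \E\big[G(A,S)\one_{\mathcal E}\big]\le e^{t^2/2+\omega}P(\mathcal E)+2.
    \label{eq:slice}
  \end{equation}

  First, let $\mathcal E=\{\|A_S\|\le t\}$ with $t=\sqrt m+2\sqrt s$. By \eqref{eq:norm}, this event fails with probability at most $e^{-s/2}$. Since $t^2/2\le m/2+Cs\sqrt L$, the bound \eqref{eq:typical} follows from \eqref{eq:slice} and Markov's inequality with factor $e^{s/2}$.

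  For the mean, let $J:=\lceil2sL\rceil\le3sL$. We split the range of $\|A_S\|^2$ into $[0,m]$, the intervals $(i,i+1]$ for $m\le i<J$, and $(J,\infty)$. On the bounded intervals we use \eqref{eq:slice}, and on the last one $G\le|\Sigma|\le e^{J/2+s}$. Lemma \ref{lemma:norm} states that
  \[
    e^{i/2}\,P\big(\|A_S\|^2>i\big)\le e^{Cs\ln L}\left(\frac{eJ}m\right)^{m/2},\qquad m\le i\le J.
  \]
  After enlarging $C$, each of the at most $J+2$ intervals thus contributes at most $e^\omega(eJ/m)^{m/2}$ to $\E\,G$. Finally, $J+2\le e^{Cs\ln L}$ and $(J/(2sL))^{m/2}\le e^{1/2}$, which proves \eqref{eq:mean}.
\end{proof}

In the limit \eqref{eq:limit}, we have $\ln|\Sigma|=(1+o(1))sL$ and $m/2=(\gamma+o(1))sL$. Dividing \eqref{eq:typical} and \eqref{eq:mean} by $|\Sigma|$ therefore gives the two upper bounds of Theorem \ref{th:exponents}. It remains to prove the three lower bounds.

\subsubsection{Convex Methods}

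\begin{proof}[Proof of the lower bound in Theorem \ref{th:exponents}, part 1]
  Let $r$ be the largest integer with
  \[
    \sqrt{2s\ln r+3s}\le\sqrt{m-1}-\sqrt s.
  \]
  Then $\ln r=(\gamma+o(1))L$, so that eventually $e^2\le r\le N/s$. The set $W$ of guessed columns contains any given $S$ with probability $\binom{rs}s/|\Sigma|\ge r^s/|\Sigma|$. For fixed $W\supset S$, we apply Lemma \ref{lemma:l1} in dimension $rs$. By \eqref{eq:l1-recovery}, the $\ell_1$-minimization on $W$ fails with probability at most $e^{-s/2}$ over $A$. By Markov's inequality, with probability at least $1-2e^{-s/2}$ over the instance, it succeeds for at least half of all $W\supset S$. For these instances,
  \[
    \ps(A,S)\ge\frac{r^s}{2|\Sigma|}=e^{-(1-\gamma+o(1))sL}.\qedhere
  \]
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{th:exponents}, part 2]
  Eventually $m>s$, so that $A_S$ is almost surely injective. Let $h:=A_S(A_S^TA_S)^{-1}\sign(a_S)$. If $|\dualp{A_j,h}|<1$ for all $j\in\bar S$, then $x(S)$ is the unique $\ell_1$-minimizer \cite[Corollary 4.28]{FoucartRauhut2013}. Given $A_S$ with $\|h\|^{-2}\ge2L$, these conditions are independent, and by \eqref{eq:tail} each fails with probability at most $e^{-L}=s/N$. They all hold with probability at least $(1-s/N)^N\ge e^{-2s}$.

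  By rotation invariance, $s\|h\|^{-2}$ is distributed like the reciprocal of the first diagonal entry of $(A_S^TA_S)^{-1}$. This is the squared distance of one column from the span of the others and has the law $\chi^2_{m-s+1}$. With $k:=\lfloor(m-s-1)/2\rfloor=(\gamma+o(1))sL$, Stirling's formula gives
  \begin{align*}
    P\big(\|h\|^{-2}\ge2L\big)
    &\ge P\big(\chi^2_{2k+2}\ge2sL\big)=e^{-sL}\sum_{i=0}^k\frac{(sL)^i}{i!}\\
    &\ge e^{-sL}\frac{(sL)^k}{k!}=e^{-(I(\gamma)+o(1))sL}.
  \end{align*}
  The additional factor $e^{-2s}$ does not change this exponent.
\end{proof}

\subsubsection{Sequential Selection}

\begin{proof}[Proof of Theorem \ref{th:exponents}, part 3]
  The method succeeds if it selects the elements of $S$ in some order $\pi=(j_1,\dots,j_s)$. For fixed $\pi$, let $y_l$ be the residual after selecting $j_1,\dots,j_{l-1}$. It depends only on $A_S$ and is almost surely non-zero. We define
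  \[
    h_l:=\frac{y_l}{\|y_l\|},\qquad
    \xi_l:=|\dualp{A_{j_l},h_l}|,\qquad
    V_l:=S\cup\{j\in\bar S:\ |\dualp{A_j,h_l}|\ge\xi_l\}
  \]
  and $\nu_l:=|V_l|\in[s,N]$.

  \emph{Step 1: A bound for a fixed instance.} There are at most $1+L/\ln2\le2L$ possible values of $r_l$, and one of them, say $r$, satisfies $N/(2\nu_l)<r\le N/\nu_l$. Suppose that $j_1,\dots,j_{l-1}$ have been selected. Then $j_l$ is selected next if one guess equals $j_l$ and all others avoid $V_l$. This has probability at least
  \[
    \frac1{2L}\,\frac rN\left(1-\frac{\nu_l}N\right)^{r-1}\ge\frac1{2L}\,\frac r{eN}\ge\frac1{4eL\nu_l}.
  \]
  The $s!\ge(s/e)^s$ orders give disjoint events. Denoting the average over the orders by $\E_\pi$, Jensen's inequality yields
  \begin{equation}
    -\ln\ps(A,S)\le s\ln(4e^2L)+\E_\pi\sum_{l=1}^s\ln\frac{\nu_l}s.
    \label{eq:sequential}
  \end{equation}

  \emph{Step 2: The size of $\nu_l$.} We fix $S$, $\pi$ and $l$ and take expectations over $A$. The function $\psi(\xi):=(L-\xi^2/2)_+$ is non-increasing and $\sqrt{2L}$-Lipschitz on $[0,\infty)$. Given $A_S$, the variables $\dualp{A_j,h_l}$, $j\in\bar S$, are standard normal. By \eqref{eq:tail},
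  \[
    \E[\nu_l/s\mid A_S]\le1+e^{L-\xi_l^2/2}\le2e^{\psi(\xi_l)},
  \]
  and since $z_+\le e^z$ for real $z$,
  \begin{equation}
    \E\left(\ln\frac{\nu_l}s-\psi(\xi_l)\right)_+\le2.
    \label{eq:nu}
  \end{equation}

  Let $k:=s-l+1$ and $m':=m-l+1$. We condition on $A_{j_1},\dots,A_{j_{l-1}}$ and project $a_{j_l}A_{j_l},\dots,a_{j_s}A_{j_s}$ onto the orthogonal complement of these columns. Since $|a_j|=1$, we obtain $k$ independent standard normal vectors $v_l,\dots,v_s$ in a space of dimension $m'$, with sum $y_l$. The vector $v_l-y_l/k$ is independent of $y_l$ and has variance $1-1/k$ in every direction of this space. Hence,
  \[
    \xi_l=|\dualp{v_l,h_l}|=\left|\frac\chi{\sqrt k}+\sqrt{1-\frac1k}\,\zeta\right|
  \]
  in distribution, where $\chi$ is the length of a standard normal vector in $\real^{m'}$ and $\zeta$ is standard normal. From $\E|\chi-\sqrt{m'}|\le\E|\chi^2-m'|/\sqrt{m'}\le\sqrt2$, we get $\E|\xi_l-\sqrt{m'/k}|\le3$. Together with \eqref{eq:nu} and $m'\ge m-s$, this shows that
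  \[
    \E\left(\ln\frac{\nu_l}s-\Big(L-\frac{m-s}{2k}\Big)_+\right)_+\le2+3\sqrt{2L}.
  \]

  \emph{Step 3: Summation.} Inserting the last estimate into \eqref{eq:sequential}, we find that
  \[
    -\ln\ps(A,S)\le\sum_{k=1}^s\left(L-\frac{m-s}{2k}\right)_++Z
  \]
  with a random variable $Z\ge0$ of mean $\E Z\le Cs\sqrt L$. By Markov's inequality, $Z\le sL^{3/4}$ with probability tending to one. The sum, divided by $sL$, is a Riemann sum of a monotone function with values in $[0,1]$, and converges to
  \[
    \int_\gamma^1\left(1-\frac\gamma u\right)du=I(\gamma).\qedhere
  \]
\end{proof}

\appendix

\section{Appendix}

The results in this appendix are standard. We include proofs where we need a particular form.

\subsection{Gaussian Estimates}

For a standard normal variable $\zeta$ and $\tau\ge0$, we have
\begin{equation}
  P(\zeta\ge\tau)\ge\frac{e^{-\tau^2/2}}{\sqrt{2\pi}\,(1+\tau)},
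  \qquad
  P(|\zeta|\ge\tau)\le e^{-\tau^2/2}.
  \label{eq:tail}
\end{equation}
A $1$-Lipschitz function of a standard normal vector has variance at most one. It exceeds its mean by $\tau$ or more with probability at most $e^{-\tau^2/2}$, and the same holds for deviations below the mean. Furthermore, see e.g.\ \cite[Chapters 8 and 9]{FoucartRauhut2013},
\begin{equation}
  P\left(\|A_S\|>\sqrt m+\sqrt s+\tau\right)\le e^{-\tau^2/2}.
  \label{eq:norm}
\end{equation}
For \eqref{eq:mean}, we need the correct exponent of this tail.

\begin{lemma}
  \label{lemma:norm}
  For $m\le u\le3sL$, we have
  \[
    P\left(\|A_S\|^2>u\right)\le e^{3s}(1+2L)^se^{-u/2}\left(\frac{eu}m\right)^{m/2}.
  \]
\end{lemma}

\begin{proof}
  The unit sphere of $\real^s$ has a $1/L$-net with at most $(1+2L)^s$ points. If $\|A_S\|^2>u$, one of these points $v$ satisfies $\|A_Sv\|^2>(1-1/L)^2u\ge u-6s$. For fixed $v$, the left hand side has the law $\chi^2_m$. With $\kappa:=(1-m/u)/2\in[0,1/2)$, Chernoff's bound gives
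  \[
    P\left(\chi^2_m>u-6s\right)\le e^{-\kappa(u-6s)}(1-2\kappa)^{-m/2}\le e^{3s}e^{-(u-m)/2}\left(\frac um\right)^{m/2}.
  \]
  The claim follows by a union bound.
\end{proof}

\subsection{Gordon's Inequality}

We use the Gaussian min-max theorem of Gordon \cite{Gordon1988}. The version for compact sets can be found in \cite{ThrampoulidisEtAl2015}.

\begin{theorem}[Gordon]
  \label{th:gordon}
  Let $B\in\real^{k\times m}$, $g\in\real^k$, $g'\in\real^m$ and $\zeta\in\real$ have independent standard normal entries. Let $H\subset\real^m$ and $V\subset\real^k$ be non-empty compact sets and $f$ a continuous function on $H\times V$. Then
  \begin{align*}
    Y_1&:=\min_{h\in H}\max_{v\in V}\big\{\dualp{v,Bh}+\zeta\|h\|\|v\|+f(h,v)\big\},\\
    Y_2&:=\min_{h\in H}\max_{v\in V}\big\{\|h\|\dualp{g,v}+\|v\|\dualp{g',h}+f(h,v)\big\}
  \end{align*}
  satisfy $P(Y_1\ge c)\ge P(Y_2\ge c)$ for all $c\in\real$.
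\end{theorem}

\begin{lemma}
  \label{lemma:escape}
  Let $B$ and $g$ be as above, let $M\subset\real^k$ be closed and convex with $0\in M$, and let $\tau\ge0$. If $\E\dist(g,M)\ge\sqrt m+1+\tau$, then
  \[
    P\big(Bh\in M\text{ for some unit vector }h\big)\le e^{-\tau^2/2}.
  \]
\end{lemma}

\begin{proof}
  Let $Y:=\min_{\|h\|=1}\dist(Bh,M)$. If $M$ is compact, its support function $\sigma$ is continuous and
  \[
    \dist(w,M)=\max_{\|v\|\le1}\big\{\dualp{v,w}-\sigma(v)\big\}.
  \]
  We apply Theorem \ref{th:gordon} to the unit sphere $H$, the unit ball $V$ and $f(h,v)=-\sigma(v)$. Since $Y_1\le Y+|\zeta|$ and $Y_2\ge\dist(g,M)-\|g'\|$, the inequality $\E Y_1\ge\E Y_2$ implies
  \[
    \E Y\ge\E\dist(g,M)-\sqrt m-1.
  \]
  For unbounded $M$, we obtain the same inequality by intersecting $M$ with increasing balls and using dominated convergence. Thus $\E Y\ge\tau$. As $Y$ is a $1$-Lipschitz function of the entries of $B$, we conclude that $P(Y=0)\le e^{-\tau^2/2}$.
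\end{proof}

\subsection{The \texorpdfstring{$\ell_1$}{l1}-Norm}

By \cite[Corollary 3.3 and Proposition 3.6]{ChandrasekaranEtAl2012}, a vector $x$ with $\delta:=\delta(\|\cdot\|_1,x)\le m-1$ is the unique $\ell_1$-minimizer for $y=Ax$ with probability at least
\begin{equation}
  1-\exp\left(-\frac12\left(\sqrt{m-1}-\sqrt\delta\right)^2\right).
  \label{eq:l1-recovery}
\end{equation}
The usual estimate for $\delta$, see \cite{ChandrasekaranEtAl2012,AmelunxenEtAl2014}, has the following second order term.

\begin{lemma}
  \label{lemma:l1}
  If $x\in\real^N$ has exactly $s$ non-zero entries and $L=\ln(N/s)\ge2$, then
  \[
    \delta(\|\cdot\|_1,x)\le2sL-3s\ln L+3s.
  \]
\end{lemma}

\begin{proof}
  Let $S$ be the support of $x$ and $\varphi$ the standard normal density. For $\tau>0$, the cone $D(\|\cdot\|_1,x)^\circ$ contains all $u$ with $u_S=\tau\sign(x_S)$ and $\|u_{\bar S}\|_\infty\le\tau$. Using $\varphi(\tau+v)\le\varphi(\tau)e^{-\tau v}$, we obtain
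  \[
    \delta(\|\cdot\|_1,x)\le s(1+\tau^2)+2N\int_0^\infty v^2\varphi(\tau+v)\,dv\le s(1+\tau^2)+\frac{4N\varphi(\tau)}{\tau^3}.
  \]
  We choose $\tau^2=2L-3\ln L\ge(2-3/e)L$. Then $N\varphi(\tau)=sL^{3/2}/\sqrt{2\pi}$, so that the last term is at most $2s$.
\end{proof}

\begin{thebibliography}{10}

\bibitem{AmelunxenEtAl2014}
D.~Amelunxen, M.~Lotz, M.~B. McCoy, and J.~A. Tropp.
\newblock Living on the edge: Phase transitions in convex programs with random data.
\newblock {\em Information and Inference}, 3(3):224--294, 2014.

\bibitem{BeierEtAl2007}
R.~Beier, H.~R{\"o}glin, and B.~V{\"o}cking.
\newblock The smoothed number of {P}areto optimal solutions in bicriteria integer optimization.
\newblock In {\em Integer Programming and Combinatorial Optimization}, pages 53--67, 2007.

\bibitem{CelentanoMontanari2022}
M.~Celentano and A.~Montanari.
\newblock Fundamental barriers to high-dimensional regression with convex penalties.
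\newblock {\em Annals of Statistics}, 50(1):170--196, 2022.

\bibitem{ChandrasekaranEtAl2012}
V.~Chandrasekaran, B.~Recht, P.~A. Parrilo, and A.~S. Willsky.
\newblock The convex geometry of linear inverse problems.
\newblock {\em Foundations of Computational Mathematics}, 12(6):805--849, 2012.

\bibitem{ChartrandStaneva2008}
R.~Chartrand and V.~Staneva.
\newblock Restricted isometry properties and nonconvex compressive sensing.
\newblock {\em Inverse Problems}, 24(3):035020, 2008.

\bibitem{ClarksonShor1989}
K.~L. Clarkson and P.~W. Shor.
\newblock Applications of random sampling in computational geometry, {II}.
\newblock {\em Discrete \& Computational Geometry}, 4:387--421, 1989.

\bibitem{DiazEtAl2018}
M.~D{\'i}az, M.~Junca, F.~Rinc{\'o}n, and M.~Velasco.
\newblock Compressed sensing of data with a known distribution.
\newblock {\em Applied and Computational Harmonic Analysis}, 45(3):486--504, 2018.

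\bibitem{DonohoTanner2005}
D.~L. Donoho and J.~Tanner.
\newblock Sparse nonnegative solution of underdetermined linear equations by linear programming.
\newblock {\em Proceedings of the National Academy of Sciences}, 102(27):9446--9451, 2005.

\bibitem{DonohoTanner2009}
D.~L. Donoho and J.~Tanner.
\newblock Counting faces of randomly projected polytopes when the projection radically lowers dimension.
\newblock {\em Journal of the American Mathematical Society}, 22(1):1--53, 2009.

\bibitem{DonohoTanner2010}
D.~L. Donoho and J.~Tanner.
\newblock Counting the faces of randomly-projected hypercubes and orthants, with applications.
\newblock {\em Discrete \& Computational Geometry}, 43:522--541, 2010.

\bibitem{FletcherRangan2012}
A.~K. Fletcher and S.~Rangan.
\newblock Orthogonal matching pursuit: A {B}rownian motion analysis.
\newblock {\em IEEE Transactions on Signal Processing}, 60(3):1010--1021, 2012.

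\bibitem{FoucartRauhut2013}
S.~Foucart and H.~Rauhut.
\newblock {\em A Mathematical Introduction to Compressive Sensing}.
\newblock Birkh{\"a}user, 2013.

\bibitem{GamarnikZadik2018}
D.~Gamarnik and I.~Zadik.
\newblock High dimensional linear regression using lattice basis reduction.
\newblock In {\em Advances in Neural Information Processing Systems 31}, 2018.

\bibitem{Gordon1988}
Y.~Gordon.
\newblock On {M}ilman's inequality and random subspaces which escape through a mesh in $\real^n$.
\newblock In {\em Geometric Aspects of Functional Analysis}, volume 1317 of {\em Lecture Notes in Mathematics}, pages 84--106. Springer, 1988.

\bibitem{GoyalRademacher2011}
N.~Goyal and L.~Rademacher.
\newblock Lower bounds for the average and smoothed number of {P}areto optima.
\newblock arXiv:1107.3876, 2011.

\bibitem{HashemiEtAl2022}
A.~Hashemi, H.~Vikalo, and G.~de~Veciana.
\newblock On the benefits of progressively increasing sampling sizes in stochastic greedy weak submodular maximization.
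\newblock {\em IEEE Transactions on Signal Processing}, 70, 2022.

\bibitem{JosephBarron2014}
A.~Joseph and A.~R. Barron.
\newblock Fast sparse superposition codes have near exponential error probability for $R<\mathcal{C}$.
\newblock {\em IEEE Transactions on Information Theory}, 60(2):919--942, 2014.

\bibitem{MirzasoleimanEtAl2015}
B.~Mirzasoleiman, A.~Badanidiyuru, A.~Karbasi, J.~Vondr{\'a}k, and A.~Krause.
\newblock Lazier than lazy greedy.
\newblock In {\em Proceedings of the 29th AAAI Conference on Artificial Intelligence}, 2015.

\bibitem{MoitraODonnell2012}
A.~Moitra and R.~O'Donnell.
\newblock Pareto optimal solutions for smoothed analysts.
\newblock {\em SIAM Journal on Computing}, 41(5):1266--1284, 2012.

\bibitem{Prange1962}
E.~Prange.
\newblock The use of information sets in decoding cyclic codes.
\newblock {\em IRE Transactions on Information Theory}, 8(5):5--9, 1962.

\bibitem{Stojnic2016}
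M.~Stojnic.
\newblock Random linear systems with sparse solutions -- asymptotics and large deviations.
\newblock arXiv preprint, 2016.

\bibitem{TaShma2015}
N.~Ta-Shma.
\newblock A simple proof of the isolation lemma.
\newblock {\em Electronic Colloquium on Computational Complexity}, 2015.

\bibitem{ThrampoulidisEtAl2015}
C.~Thrampoulidis, S.~Oymak, and B.~Hassibi.
\newblock Regularized linear regression: A precise analysis of the estimation error.
\newblock In {\em Proceedings of the 28th Conference on Learning Theory}, pages 1683--1709, 2015.

\bibitem{TraonmilinEtAl2021}
Y.~Traonmilin, R.~Gribonval, and S.~Vaiter.
\newblock A theory of optimal convex regularization for low-dimensional recovery.
\newblock arXiv:2112.03540, 2021.

\bibitem{Welper2020}
G.~Welper.
\newblock A relaxation argument for optimization in neural networks and non-convex compressed sensing.
\newblock arXiv:2002.00516, 2020.

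\bibitem{Welper2021}
G.~Welper.
\newblock Non-convex compressed sensing with training data.
\newblock arXiv:2101.08310, 2021.

\end{thebibliography}

\end{document}
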